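\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,graphicx,float}
\usepackage{algorithm,algorithmic}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Dev}{\mathsf{Dev}}
\newcommand{\MisCov}{\mathsf{MisCov}}

\title{\bf Minimax Group Conditional Online Conformal Prediction\\ on Every Time Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction intervals issued on a changing data stream should miss their labels at the target rate $\alpha$ in every group of interest and in every period of time. For $k$ overlapping groups, the parameter-free method POGO of Bharti, Pal, Teneggi and Sulam bounds the coverage error of a group with $T_j$ samples by $U/T_j+\sqrt{2\alpha(1-\alpha)U/T_j}$, where $U\approx\ln k+(q+\frac32)\ln T$ when scores grow like $t^q$. We give a deterministic parameter-free method with $U=\ln k+O_\alpha(\ln\ln k)$ at all times. It needs no growth assumption: the scores enter only through an additive term, the logarithm of the largest score divided by $T_j$. The guarantee holds in relative-entropy form and extends to all time windows, where $\ln k$ becomes essentially $\ln(kT_j/N)$ for a window holding $N$ samples of the group. We prove a matching lower bound. Over windows holding at least a $1/R$ fraction of a group's history, the minimax value of $U$ is $\ln(kR)\pm O_\alpha(\ln\ln(kR))$. For bounded scores, the method's average quantile loss exceeds that of any chosen baseline by $O(T^{-1/2})$.
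\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}
A deployed predictor is more useful when it reports how far off it may be. Conformal prediction turns point predictions into intervals with a prescribed coverage probability, provided the data are exchangeable \citep{vovk2005}. Online conformal prediction (OCP) drops exchangeability and controls the observed frequency of misses on an arbitrary stream \citep{gibbs2021}.

A correct overall frequency can hide two kinds of failure. The misses may be concentrated on one sub-population, or they may be concentrated in one period, such as the weeks after a distribution shift. Group-conditional OCP (G-OCP) addresses the first by requiring the right frequency in each of $k$ overlapping groups \citep{bastani2022,ramalingam2025}.

Bharti et al.\ \citep{bharti2026} gave a G-OCP method without a learning rate, called POGO. Its error bound depends only logarithmically on $k$ and adapts to the size of each group. The bound also carries a factor $\sqrt{\ln T}$, requires polynomially bounded scores, and concerns only averages over the whole history. This paper determines how far that theorem can be strengthened.

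\paragraph{Contributions.}
\begin{enumerate}
\item We introduce Routed Betting (RoBet). It satisfies POGO's bound with the complexity term $\ln k+\Theta(\ln T)$ replaced by $\ln k+O_\alpha(\ln\ln k)$, plus an additive logarithm of the largest score. Not even an iterated logarithm of $T$ remains. RoBet also controls every group on every time window (Theorem~\ref{thm:main}).
\item RoBet works by adjusting the radii of any baseline. We show that this costs little in quantile loss (Theorem~\ref{thm:loss}).
\item We prove that the dependence on the number of groups and on the window size is optimal, including the leading constants (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}). POGO itself does not meet these bounds (Proposition~\ref{prop:pogo}).
\end{enumerate}

\subsection{Related Work}

\paragraph{Online conformal prediction.} Gibbs and Cand\`es \citep{gibbs2021} obtained marginal coverage by subgradient steps, and Bhatnagar et al.\ \citep{bhatnagar2023} studied regret on all time intervals. Liu, Dobriban and Orabona \citep{liu2026} removed the learning rate by using universal portfolios. Conformal PID control \citep{angelopoulos2023} adds a saturating correction to an arbitrary forecast, and our radius has the same form. M.~Liu \citep{mliu2026} uses a barrier to enforce a hard marginal coverage quota and analyzes its cost on i.i.d.\ data.

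\paragraph{Group-conditional coverage.} The first online methods came from multicalibration and assume smoothly distributed scores \citep{gupta2022,bastani2022}; see \citep{lee2022} for a general multi-objective framework. GCACI \citep{ramalingam2025}, gradient equilibrium \citep{angelopoulos2025} and N-GCACI \citep{lyu2026} use gradient steps with a learning rate. Ramalingam et al.\ \citep{ramalingam2025} also show that the $\sqrt T$ dependence of their method is tight for real-valued groups. POGO \citep{bharti2026} is the closest work. We take from it the idea of running separate betting games for the groups and bounding their combined wealth.

\paragraph{Betting and balancing.} Forecasting so that a bettor cannot become rich is the principle of defensive forecasting \citep{vovk2005def}. Mixing over betting rates is known to cost an iterated logarithm \citep{luo2015,koolen2015}. Our bettors track windows with Page's CUSUM recursion \citep{page1954}, as e-detectors do \citep{shin2024}. The penalty $\ln(T/N)$ for windows of length $N$ is familiar from multiscale testing with independent noise \citep{dumbgen2001}. Lower bounds against adaptively chosen vectors go back to Spencer's balancing games \citep{spencer1977}. Ours uses the replicating strategy for a call option in the binomial model \citep{cox1979}.

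\section{Problem Setting}
\label{sec:setting}
In round $t$ the learner sees an input $X_t$, a point prediction $\hat Y_t$, and memberships $\bc_t=(c_{t,1},\dots,c_{t,k})\in[0,1]^k$. It picks a radius $\tau_t\in\mathbb R$ and reports $[\hat Y_t-\tau_t,\hat Y_t+\tau_t]$, which is empty if $\tau_t<0$. It then sees the score $S_t=|Y_t-\hat Y_t|$. The round is a \emph{miss} if $S_t>\tau_t$. The stream may depend on the learner's earlier actions. Throughout,
\[
v=\alpha(1-\alpha),\qquad \xi_t=\mathbf 1\{S_t>\tau_t\}-\alpha,\qquad M_t=\max\{1,S_1,\dots,S_t\}.
\]

\paragraph{Coverage over the whole history.} Let $T_j=\sum_{t\le T}c_{t,j}$. As in \citep{bharti2026}, the error of group $j$ is
\[
\MisCov_T(j)=\frac1{T_j}\Big|\sum_{t\le T}c_{t,j}\xi_t\Big|.
\]

\paragraph{Coverage on a window.} A window is a set $I$ of consecutive rounds. When we discuss a window, $T$ is its last round. The size and the miss rate of group $j$ on $I$ are
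\[
N_j(I)=\sum_{t\in I}c_{t,j},\qquad \hat\alpha_j(I)=\alpha+\frac1{N_j(I)}\sum_{t\in I}c_{t,j}\xi_t .
\]
With $\kl(p)=p\ln\frac p\alpha+(1-p)\ln\frac{1-p}{1-\alpha}$, define the \emph{deviation}
\[
\Dev_I(j)=N_j(I)\,\kl\big(\hat\alpha_j(I)\big),
\]
and set it to $0$ if $N_j(I)=0$. By Lemma~\ref{lem:basic}(b) and the quadratic formula,
\begin{equation}
\label{eq:convert}
\Dev_I(j)\le U\quad\Longrightarrow\quad\Big|\sum_{t\in I}c_{t,j}\xi_t\Big|\le U+\sqrt{2N_j(I)\,v\,U}.
\end{equation}
The deviation also measures reactivity, since a run of $N$ misses has deviation $N\ln(1/\alpha)$.

The symbol $\E$ denotes averaging over a variable $\xi$ that equals $1-\alpha$ with probability $\alpha$ and $-\alpha$ otherwise. This is only notation. The stream is not assumed to be random.

\section{Group Coverage via Portfolio Optimization}
\label{sec:pogo}
A bettor who stakes a fraction $\beta\in[-\frac1{1-\alpha},\frac1\alpha]$ on group $j$ multiplies its wealth by $1+c_{t,j}\beta\xi_t$ in round $t$. The best fixed $\beta$ earns a factor of at least $\exp(\Dev_I(j))$ on $I$. An upper bound on wealth is therefore a coverage guarantee.

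POGO runs one universal portfolio per group and uses the net stake as its radius. The main theorem of \citep{bharti2026} states that if $S_t\le Dt^q$, then
\begin{equation}
\label{eq:pogo}
\MisCov_T(j)\le\frac{U_T(k)+\sqrt{2T_jvU_T(k)}}{T_j},
\end{equation}
where
\[
U_T(k)=\ln\Big(1+(1-\alpha)\frac{D(T+1)^{q+1}}{q+1}\Big)+\frac12\ln(\pi(T+1))+\ln k .
\]
Their proof in fact gives $\Dev_{[T]}(j)\le U_T(k)$. The first term of $U_T(k)$ arises because the total wealth can grow with the scores, and the second is the regret of the portfolio. The dependence on $T$ cannot be removed by analyzing POGO more carefully.

\begin{proposition}
\label{prop:pogo}
Run POGO with one group that contains every sample. Let $S_t=0$ for $t\le T$ and $S_t=1$ afterwards. For fixed $\alpha$ and all large $T$, POGO misses at least $\frac12\sqrt{vT\ln T}-\frac12$ times in a row after round $T$. At some round $T'=(1+o(1))T$ it has $\MisCov_{T'}(1)\ge(\frac12-o(1))\sqrt{v\ln T/T}$.
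\end{proposition}

\section{Group Coverage on Every Window via Routed Betting}
\label{sec:method}
RoBet keeps the wealth of every constant-fraction bettor below a single bound forever. There are infinitely many scales of $\beta$, and dividing one unit of capital among them would make the bound depend on the scale. To avoid this, we pool the bettors of each scale into a \emph{fund} and charge a small commission on stakes. A fund of bounded value can then stake only a bounded amount in its whole life. We also route each round to one of many independent \emph{desks}, according to the largest bet placed in it. Each fund turns out to do almost all of its business at three desks.

Fix an integer $n\ge30+\ln(k/v)$, by default the smallest one, and let $\rho=n^{-4}$. The integer $n$ sets the resolution of a grid and requires no knowledge of the stream.

\paragraph{Bettors.} Let
\[
\calB=\big\{e^{-i/n}/\alpha,\ -e^{-i/n}/(1-\alpha):\ i=1,2,\dots\big\}.
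\]
Split $\calB$ into $\calB_0=\{\beta\in\calB:|\beta|>\rho\}$ and $\calB_r=\{\beta\in\calB:\rho^{r+1}<|\beta|\le\rho^r\}$ for $r\ge1$. For $\beta\in\calB_r$ put
\[
\kappa_r=\frac{\rho^{r+1}}{8n},\qquad f_\beta=\kappa_rv|\beta|,\qquad d_\beta=f_\beta-\E\ln(1+\beta\xi)\ge0 .
\]
There is one bettor for each pair $(j,\beta)\in[k]\times\calB$. Its state $(w,x,z)$ starts at $(1,1,0)$. Given the membership $c=c_{t,j}$ and the outcome $\xi$, the state becomes
\begin{equation}
\label{eq:bettor}
w'=wg,\qquad x'=\max\{1,xg\},\qquad z'=z+c\,d_\beta,\qquad\text{where } g=e^{-cf_\beta}(1+c\beta\xi).
\end{equation}
Thus $w$ is the return since the start, $x$ is the best return over windows ending now, and $z$ is a clock. The bettor's \emph{capital} is
\[
\Psi=w+\pi(z)\phi(x)+\Pi(z),
\]
where $\phi(x)=x-1-\ln x$, $\Pi(z)=(1+z)^{-1/n}$ and $\pi(z)=-\Pi'(z)=\frac1n(1+z)^{-1-1/n}$. Since $\xi$ takes two values, the updated capital can be written uniquely as $\Psi-\delta+\sigma\xi$. We call $\sigma$ the stake and $\delta$ the commission. Both are known before the radius is chosen.

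\paragraph{Funds.} Fund $r$ consists of the bettors with $\beta\in\calB_r$ and a cash reserve $C_r$, initially $1/2$. Its value and its betting fraction are
\begin{equation}
\label{eq:fund}
F_r=C_r+\frac{\sum\Psi}{4k|\calB_r|},\qquad a_{t,r}=\frac1{F_r}\cdot\frac{\sum\sigma}{4k|\calB_r|},
\end{equation}
with sums over its bettors. Initially $F_r=1$. Updating the fund means updating its bettors and adding $\sum\delta/(4k|\calB_r|)$ to $C_r$. Fund $r$ is \emph{open} when $t\ge\rho^{1-r}$. Before that it is not updated and $a_{t,r}=0$.

\paragraph{Desks.} Round $t$ is routed to the desk
\begin{equation}
\label{eq:route}
m_t=\min\Big\{m\ge0:\ \max\big\{(vt)^{-1/2},\ \max_r|a_{t,r}|\big\}>2\rho^{m+1}\Big\}.
\end{equation}
Desk $m$ holds an account $A_{m,r}$ for each fund $r$. It starts at $\omega_{|m-r|}$, where $\omega_0=\omega_1=1/4$ and $\omega_\ell=2^{-\ell-2}$ for $\ell\ge2$. These initial values sum to at most $1$. The wealth of the desk is $P_m=1+\sum_r(A_{m,r}-\omega_{|m-r|})$.

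In a round routed to desk $m$, the account $A_{m,r}$ is multiplied by $1+\tilde a_{t,r}\xi_t$, where
\begin{equation}
\label{eq:account}
\tilde a_{t,r}=\begin{cases}a_{t,r},&|m-r|\le1,\\ \chi\big(20^{|m-r|-1}a_{t,r}\big),&|m-r|\ge2,\end{cases}
\qquad \chi(y)=\frac{e^y-1}{1+\alpha(e^y-1)}.
\end{equation}
So a desk copies the bets of nearby funds and amplifies those of distant funds. Its net stake is $\Theta_t=\sum_rA_{m,r}\tilde a_{t,r}$.

\paragraph{The radius.} Algorithm~\ref{alg} starts from a reference radius $b_t$, which may come from any online method, such as POGO. It shifts $b_t$ against the desk's net stake, more strongly when $P_m$ is close to its limit. The largest shift is a cap $H_t$ that exceeds all earlier scores. A round with $S_t\ge H_t$ is an \emph{overflow}. All other rounds are \emph{regular}. If the scores lie in $[0,1]$, every round is regular.

\begin{algorithm}[H]
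\caption{Routed Betting (RoBet)}
\label{alg}
\textbf{Input:} level $\alpha$, number of groups $k$.\quad\textbf{Initialize:} funds and desks as above, $H_1=3$.
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Observe $\bc_t$ and $b_t$. Let $\bar b_t$ be $b_t$ clipped to $[0,M_{t-1}]$.
\STATE Compute the fractions $a_{t,r}$, the desk $m=m_t$, and its net stake $\Theta_t$.
\STATE Let $\nu$ be one plus the number of earlier regular rounds routed to $m$.
\STATE Let $i_t\ge0$ be the least integer such that $\gamma_t:=\rho^m2^{-i_t}\le(v\nu)^{-1/2}$.
\STATE Let $s_t$ be $i_t$ plus the number of earlier overflows. Set $\Delta_t=2-\frac1{s_t+2}-P_m$.
\STATE Let $y_t\in[-\gamma_t,\gamma_t]$ minimize $|\chi(y)+\Theta_t/\Delta_t|$. Output $\tau_t=\bar b_t-H_ty_t/\gamma_t$.
\STATE Observe $S_t$. If $S_t<H_t$, update the open funds and the accounts of desk $m$, and set $H_{t+1}=H_t$. Otherwise leave all funds and accounts unchanged and set $H_{t+1}=3S_t$.
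\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees of RoBet}

\begin{theorem}[Coverage]
\label{thm:main}
Let $\alpha\in(0,1)$ and $k\ge1$, let $n\ge30+\ln(k/v)$ be an integer, and put
\[
U(k)=\ln k+2\ln n+12 .
\]
Run Algorithm~\ref{alg} on any stream with any reference radii. For every $T\ge1$, at most $\ln M_T$ of the first $T$ rounds are overflows, and the following hold for every $j\in[k]$.
\begin{enumerate}
\item[(i)] Counting only regular rounds, $\Dev_{[T]}(j)\le U(k)$.
\item[(ii)] Counting only regular rounds, every window $I$ that ends at $T$ and has $N_j(I)>0$ satisfies
\[
\Dev_I(j)\le\Big(1+\frac5n\Big)\ln\frac{kT_j}{N_j(I)}+5\ln n+12 .
\]
\item[(iii)] Counting all rounds, if $T_j>0$ then
\[
\MisCov_T(j)\le\frac1{T_j}\Big[U(k)+\ln M_T+\sqrt{2T_j\alpha(1-\alpha)U(k)}\Big].
\]
\end{enumerate}
\end{theorem}

Coverage alone does not make intervals informative, because a learner can dictate the outcomes by using only empty and very wide intervals. The next theorem shows that RoBet keeps the accuracy of its reference. Let $l(\tau,S)=\max\{(1-\alpha)(S-\tau),\alpha(\tau-S)\}$ be the quantile loss.

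\begin{theorem}[Quantile loss]
\label{thm:loss}
In the setting of Theorem~\ref{thm:main}, for every $T\ge1$,
\[
\sum_{t\le T}l(\tau_t,S_t)\le\sum_{t\le T}l(b_t,S_t)+230\,M_T\ln\ln(nM_T)\sqrt{1+vT}.
\]
\end{theorem}

The proofs are in Appendix~\ref{app:proofs}. Table~\ref{tab} compares the whole-history guarantees.

\begin{table}[H]
\centering
\caption{Bounds on $T_j\MisCov_T(j)$ with constants omitted. The first three rows follow \citep[Table 1]{bharti2026}, and $\eta$ is a learning rate. For the default $n$, $U(k)=\ln k+2\ln\ln(k/v)+O(1)$.}
\label{tab}
\resizebox{\textwidth}{!}{
\begin{tabular}{lccl}
\toprule
Method&Learning rate&Scores&Bound\\
\midrule
GCACI \citep{ramalingam2025}&needed&bounded&$\sqrt{T(k+1/\eta)}$\\
N-GCACI \citep{lyu2026} (binary groups)&needed&bounded&$\min\{\sqrt{Tk(1+1/\eta)},\,2^k(1+1/\eta)\}$\\
POGO \citep{bharti2026}&none&$S_t\le Dt^q$&$\ln(kT)+\sqrt{vT_j\ln(kT)}$\\
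RoBet&none&arbitrary&$U(k)+\ln M_T+\sqrt{vT_jU(k)}$\\
\bottomrule
\end{tabular}}
\end{table}

\paragraph{Growing $T$.} For fixed $\alpha$ and $k$ and polynomially bounded scores, a group with $T_j\asymp T$ has error $O(T^{-1/2})$, against $O(\sqrt{\ln T/T})$ in \eqref{eq:pogo}. So the factor $\sqrt{\ln T}$ is not a necessary price for dropping the learning rate. We have not optimized the additive constants, and POGO's bound can be smaller on short streams. For $k=50$, $\alpha=0.1$ and scores in $[0,1]$, we have $U(k)\approx23.1$, which is below $U_T(k)$ once $T\ge3\cdot10^5$.

\paragraph{Rare groups.} The bound \eqref{eq:pogo} vanishes only if $T_j/\ln T\to\infty$. For bounded scores, ours does not involve $T$. It vanishes whenever $T_j\to\infty$, however slowly.

\paragraph{Short windows.} By part (ii), the error on the most recent half of a group's samples has the same order as the error on all of them. At the other extreme, a run of consecutive misses among the samples of a binary group has length at most
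\begin{equation}
\label{eq:runs}
\frac{(1+5/n)\ln(kT_j)+5\ln n+12}{\ln(1/\alpha)}+\ln M_T .
\end{equation}
The longest such run is the reactivity metric in the experiments of \citep{bharti2026}. For POGO it can reach order $\sqrt{T\ln T}$, by Proposition~\ref{prop:pogo}.

\subsection{Implementation Details}
At most $2+\ln t/(4\ln n)$ funds are open in round $t$. Together they contain $O(kn\ln(nt/v))$ bettors, and each bettor needs a constant number of elementary operations. Closed funds place no bets, so all sums are finite. Fractional memberships require no numerical integration.

\subsection{Simpler Alternatives}
If the horizon is known, one can apply POGO to the $kT$ groups ``group $j$ from round $t_0$ onwards''. This controls all windows, but with complexity term about $\ln k+(q+\frac52)\ln T$ whatever the window size. One can also replace the universal portfolio by a mixture as in \citep{koolen2015}. This reduces the term $\frac12\ln T$ to $O(\ln\ln T)$, but does not address the growth of the total wealth. In RoBet the radius rule stops that growth, the routing removes the iterated logarithm, and the capital $\Psi$ produces the ratio $T_j/N_j(I)$.

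\section{Matching Lower Bounds}
\label{sec:lower}
A learner can force the outcome of any round, so one might hope that it could suppress all unusual windows. A single adaptively weighted group rules this out.

\begin{theorem}
\label{thm:lower}
Let $N\ge1$, $B\ge2$ and $K$ be integers with $\alpha N<K\le N$ and $u:=N\,\kl(K/N)\ge1$. Split $T=BN$ rounds into $B$ consecutive blocks of length $N$. There is a rule that sets the memberships $c_t\in[0,1]$ of one group from $\xi_1,\dots,\xi_{t-1}$ such that, for every sequence of outcomes, at least one of the following holds.
\begin{enumerate}
\item[(a)] Some block contains at least $K$ misses.
\item[(b)] The group has $\Dev_{[T]}\ge A:=v^2Be^{-u}/(110\,u^{3/2})$.
\end{enumerate}
The group can be replaced by $\lceil\log_2T\rceil$ binary groups, with (b) changed to the statement that one of them has $\Dev_{[T]}\ge A-1$.
\end{theorem}

For integers $k\ge2$ and $R\ge1$, consider all algorithms and all infinite streams with $k$ groups and scores in $[0,1]$. Let $\mathsf V(k,R)$ be the infimum of the numbers $U$ for which some algorithm guarantees $\Dev_I(j)\le U$ for all groups $j$ and all windows with $N_j(I)\ge T_j/R$. The case $R=1$ is whole-history coverage.

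\begin{corollary}[Minimax deviation]
\label{cor:minimax}
With $L=\ln(kR)$ and a constant $C_\alpha$ that depends only on $\alpha$,
\[
L-\tfrac52\ln L-C_\alpha\ \le\ \mathsf V(k,R)\ \le\ L+5\ln L+C_\alpha .
\]
\end{corollary}

Thus the coefficient of $\ln k$ in Theorem~\ref{thm:main}(i) is optimal. The coefficient $1+5/n$ in part (ii) can be taken arbitrarily close to $1$, and no algorithm can bring it below $1$. The lower bound holds for all large block lengths $N$, so it persists on arbitrarily long streams.

\paragraph{Long runs are unavoidable.} Take $K=N$ in Theorem~\ref{thm:lower}. Any algorithm whose whole-history deviations are $T^{o(1)}$ can be forced to miss $(1-o(1))\ln T/\ln(1/\alpha)$ times in a row. This is the length of the longest run for independent coin flips \citep{erdos1970}. For fixed $k$ it matches \eqref{eq:runs} up to the factor $1+5/n$.

\paragraph{Scope.} With binary groups the construction uses $\lceil\log_2T\rceil$ of the $k$ groups, so it applies up to horizons exponential in $k$. Some such restriction is necessary, in view of the bound for N-GCACI in Table~\ref{tab}. The memberships also depend on past outcomes. For a deterministic algorithm this yields a fixed bad stream. It says nothing about randomized algorithms on a stream fixed in advance, where balancing problems are known to be easier \citep{alweiss2021}.

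\section{Conclusion}
Parameter-free group coverage is possible with no dependence on the horizon, and on every time window at once. The minimax deviation is $\ln(kR)$ to first order. Bharti et al.\ asked whether radii that are not linear in the membership vector can give stronger guarantees. RoBet is such a rule, although we have not shown that nonlinearity is necessary. The coefficient of $\ln L$ in Corollary~\ref{cor:minimax} remains open, as does a window-by-window version of Theorem~\ref{thm:loss}. We have not evaluated RoBet empirically.

\begin{thebibliography}{99}
\small
\bibitem{alweiss2021} R.~Alweiss, Y.~P. Liu, and M.~Sawhney. Discrepancy minimization via a self-balancing walk. \emph{STOC}, 2021.
\bibitem{angelopoulos2023} A.~N. Angelopoulos, E.~Cand\`es, and R.~J. Tibshirani. Conformal PID control for time series prediction. \emph{NeurIPS}, 2023.
\bibitem{angelopoulos2025} A.~N. Angelopoulos, M.~I. Jordan, and R.~J. Tibshirani. Gradient equilibrium in online learning: Theory and applications. \emph{JMLR}, 26, 2025.
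\bibitem{ash1965} R.~B. Ash. \emph{Information Theory}. Interscience, 1965.
\bibitem{bastani2022} O.~Bastani, V.~Gupta, C.~Jung, G.~Noarov, R.~Ramalingam, and A.~Roth. Practical adversarial multivalid conformal prediction. \emph{NeurIPS}, 2022.
\bibitem{bharti2026} B.~Bharti, A.~Pal, J.~Teneggi, and J.~Sulam. Parameter-free and group conditional online conformal prediction. arXiv:2606.00419, 2026.
\bibitem{bhatnagar2023} A.~Bhatnagar, H.~Wang, C.~Xiong, and Y.~Bai. Improved online conformal prediction via strongly adaptive online learning. \emph{ICML}, 2023.
\bibitem{cox1979} J.~C. Cox, S.~A. Ross, and M.~Rubinstein. Option pricing: A simplified approach. \emph{Journal of Financial Economics}, 7, 1979.
\bibitem{dumbgen2001} L.~D\"umbgen and V.~G. Spokoiny. Multiscale testing of qualitative hypotheses. \emph{Annals of Statistics}, 29, 2001.
\bibitem{erdos1970} P.~Erd\H{o}s and A.~R\'enyi. On a new law of large numbers. \emph{Journal d'Analyse Math\'ematique}, 23, 1970.
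\bibitem{gibbs2021} I.~Gibbs and E.~Cand\`es. Adaptive conformal inference under distribution shift. \emph{NeurIPS}, 2021.
\bibitem{gupta2022} V.~Gupta, C.~Jung, G.~Noarov, M.~M. Pai, and A.~Roth. Online multivalid learning: Means, moments, and prediction intervals. \emph{ITCS}, 2022.
\bibitem{koolen2015} W.~M. Koolen and T.~van Erven. Second-order quantile methods for experts and combinatorial games. \emph{COLT}, 2015.
\bibitem{lee2022} D.~Lee, G.~Noarov, M.~Pai, and A.~Roth. Online minimax multiobjective optimization: Multicalibeating and other applications. \emph{NeurIPS}, 2022.
\bibitem{mliu2026} M.~Liu. The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646, 2026.
\bibitem{liu2026} T.~Liu, E.~Dobriban, and F.~Orabona. Online conformal prediction via universal portfolio algorithms. arXiv:2602.03168, 2026.
\bibitem{luo2015} H.~Luo and R.~E. Schapire. Achieving all with no parameters: AdaNormalHedge. \emph{COLT}, 2015.
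\bibitem{lyu2026} L.~Lyu and W.~C. Cheung. Normalization is enough: An improved algorithm for online group-wise conformal prediction. \emph{ICML Workshop on Statistical Frameworks for Uncertainty in Agentic Systems}, 2026.
\bibitem{page1954} E.~S. Page. Continuous inspection schemes. \emph{Biometrika}, 41, 1954.
\bibitem{ramalingam2025} R.~Ramalingam, S.~Kiyani, and A.~Roth. The relationship between no-regret learning and online conformal prediction. \emph{ICML}, 2025.
\bibitem{shin2024} J.~Shin, A.~Ramdas, and A.~Rinaldo. E-detectors: A nonparametric framework for sequential change detection. \emph{New England Journal of Statistics in Data Science}, 2, 2024.
\bibitem{spencer1977} J.~Spencer. Balancing games. \emph{Journal of Combinatorial Theory, Series B}, 23, 1977.
\bibitem{vovk2005} V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem{vovk2005def} V.~Vovk, A.~Takemura, and G.~Shafer. Defensive forecasting. \emph{AISTATS}, 2005.
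\end{thebibliography}

\appendix
\section{Proofs}
\label{app:proofs}
The lemmas used here are proved in Appendix~\ref{app:lemmas}.

\subsection{Proof of Theorem~\ref{thm:main}}
The $i$-th overflow has score at least $3^i$. Hence there are at most $\log_3M_T\le\ln M_T$ overflows. Each contributes at most $1$ to $|\sum_tc_{t,j}\xi_t|$, so (iii) follows from (i) and \eqref{eq:convert}. In the rest of this proof, all sums and counts are over regular rounds.

\paragraph{Upper bounds on returns.} From the definition of $\calB$,
\[
|\calB_0|\le n\big(\ln(1/v)+8\ln n\big),\qquad |\calB_r|\le8n\ln n+2\quad(r\ge1).
\]
Since $\ln(1/v)\le n$ and $8\ln n\le n$, we have $|\calB_r|\le2n^2$ for all $r$. By Lemma~\ref{lem:bounded}, every fund has value at most $e^7$ at all times. So every bettor has $\Psi\le8kn^2e^7$. We have $w\le\Psi$, and $\pi(z)x\le2\Psi$ by Lemma~\ref{lem:bettor}. As $\rho<2\cdot10^{-6}$, the bettor $(j,\beta)$ satisfies, after round $T$,
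\begin{align}
\ln w+\rho&\le\ln k+2\ln n+9.08,\label{eq:w}\\
\ln x+\rho&\le\ln k+3\ln n+9.78+(1+1/n)\ln(1+d_\beta T_j).\label{eq:x}
\end{align}

\paragraph{A bettor for the window.} Fix $I$ and $j$. Write $N=N_j(I)$, $\hat\alpha=\hat\alpha_j(I)$ and $\mathsf D=N\kl(\hat\alpha)$. We may assume $N>0$ and $\hat\alpha\ne\alpha$. Let $\beta^*=(\hat\alpha-\alpha)/v\in[-\frac1{1-\alpha},\frac1\alpha]$. The factor $1+\beta^*\xi_t$ equals $\hat\alpha/\alpha$ on a miss and $(1-\hat\alpha)/(1-\alpha)$ otherwise. Omitting terms with $c_{t,j}=0$, this gives
\[
\sum_{t\in I}c_{t,j}\ln(1+\beta^*\xi_t)=\mathsf D .
\]
The grid $\calB$ contains $\beta=\theta\beta^*$ for some $\theta\in(e^{-2/n},e^{-1/n}]$. Let $r$ be the index with $\beta\in\calB_r$.

Lemma~\ref{lem:basic}(b) gives $\kl(\hat\alpha)\ge\frac38v\min\{|\beta^*|,|\beta^*|^2\}$. Since $\rho^{r+1}\le\min\{1,|\beta|\}$, it follows that $f_\beta\le\kl(\hat\alpha)/(3n)$. Next, $\theta/(1-\theta)\le n$, so Lemma~\ref{lem:basic}(c) gives
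\begin{equation}
\label{eq:d}
d_\beta\le\Big(\frac1{3n}+\frac n4\Big)\kl(\hat\alpha)\le\frac{n\mathsf D}{3N}.
\end{equation}
Let $g_t=e^{-c_{t,j}f_\beta}(1+c_{t,j}\beta\xi_t)$. By concavity, $\ln(1+c\theta\beta^*\xi)\ge c\theta\ln(1+\beta^*\xi)$. Therefore
\begin{equation}
\label{eq:growth}
\sum_{t\in I}\ln g_t\ge\theta\mathsf D-f_\beta N\ge\Big(1-\frac7{3n}\Big)\mathsf D .
\end{equation}

Funds $0$ and $1$ are always open. A fund $r\ge2$ is closed for fewer than $\rho^{1-r}$ rounds, and $\ln g_t\le\rho^r$ in each of them. So closed rounds contribute at most $\rho$ to the left side of \eqref{eq:growth}. By \eqref{eq:bettor}, that left side is therefore at most $\ln x+\rho$. When $I=[T]$ it is also at most $\ln w+\rho$.

\paragraph{Part (i).} Let $Z=\ln k+2\ln n+9.08$. Since $\ln k\le n-30$, we have $Z\le1.01n$. By \eqref{eq:w} and \eqref{eq:growth},
\[
\mathsf D\le Z+\frac{7Z}{3n-7}\le Z+2.6\le U(k).
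\]

\paragraph{Part (ii).} Using \eqref{eq:d}, $T_j\ge N$ and $\ln y\le y-1$,
\[
\ln(1+d_\beta T_j)\le\ln\frac{T_j}N+\ln\frac{n^2}3+\ln\Big(\frac3{n^2}+\frac{\mathsf D}n\Big)\le\ln\frac{T_j}N+2\ln n-2+\frac{\mathsf D}n .
\]
Substitute this in \eqref{eq:x} and combine with \eqref{eq:growth}. For $n\ge30$ we have $(2\ln n-2)/n\le0.17$ and $\frac73+1+\frac1n\le3.4$. Hence
\[
\Big(1-\frac{3.4}n\Big)\mathsf D\le\Big(1+\frac1n\Big)\ln\frac{kT_j}N+5\ln n+8 .
\]
Finally, for $n\ge30$ we have $\frac{n+1}{n-3.4}\le1+\frac5n$ and $\frac{3.4(5\ln n+8)}{n-3.4}\le4$. Dividing by $1-3.4/n$ proves (ii). \qed

\subsection{Proof of Theorem~\ref{thm:loss}}
Replacing $b_t$ by $\bar b_t$ increases the loss by at most $(S_t-M_{t-1})_+=M_t-M_{t-1}$. These increases sum to at most $M_T$. In an overflow round, $l(\tau_t,S_t)-l(\bar b_t,S_t)\le H_t\le S_t$. Overflow scores at least triple each time, so these terms sum to at most $\frac32M_T$.

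In a regular round, $-\xi_t$ is a subgradient of $l(\cdot,S_t)$ at $\tau_t$. Thus
\begin{equation}
\label{eq:excess}
l(\tau_t,S_t)-l(\bar b_t,S_t)\le-\xi_t(\tau_t-\bar b_t)=\frac{H_t}{\gamma_t}\,y_t\xi_t .
\end{equation}

\paragraph{One desk.} Let $\nu_m$ be the number of regular rounds up to $T$ routed to desk $m$, and let $\Lambda_m=\max\{\rho^{-m},2\sqrt{v\nu_m}\}$. Minimality of $i_t$ gives $1/\gamma_t\le\Lambda_m$ in these rounds. With $Q=64n$, Lemma~\ref{lem:bounded} gives
\begin{equation}
\label{eq:Lambda}
\Lambda_m\le2\sqrt Q\,\rho^{-m-1}.
\end{equation}
Hence $2^{i_t}\le2\sqrt Q/\rho\le n^6$, and so $s_t+2\le10\ln(nM_T)$. It follows that
\[
\ln\big(2(s_t+2)^2\big)\le\Gamma:=7\ln\ln(nM_T).
\]

Call the regular rounds of desk $m$ with a given value $s$ of $s_t$ a \emph{stage}. Both $i_t$ and the number of overflows are nondecreasing along the desk's rounds. So $H_t$ and $\gamma_t$ are constant within a stage, and $H_t/\gamma_t$ at least doubles from one stage to the next.

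At the start of stage $s$, Lemma~\ref{lem:barrier} and the initial value $P_m=1$ give $P_m\le2-\frac1{s+1}$. The slack $\Delta_t$ is then at least $(s+2)^{-2}$, and it never exceeds $2$. Multiplying \eqref{eq:barrier} over the stage and using Lemma~\ref{lem:basic}(a),
\[
\sum_{t\in\text{stage}}y_t\xi_t\le\Gamma+\frac34\sum_{t\in\text{stage}}v\gamma_t^2 .
\]
Multiply by $H_t/\gamma_t$ and sum over the stages. Since $H_t\le3M_T$, desk $m$ contributes to the sum of \eqref{eq:excess} at most
\[
3M_T\Big(2\Gamma\Lambda_m+\frac34\sum_{\nu=1}^{\nu_m}\sqrt{v/\nu}\Big)\le3M_T\Big(2\Gamma+\frac34\Big)\Lambda_m .
\]

\paragraph{All desks.} Let $m^*$ be the largest desk used, and let $Y=\sqrt{1+vT}$. By \eqref{eq:route}, $\rho^{-m^*}\le2Y$. So $\Lambda_m\le2Y$ for every $m\le m^*$. By \eqref{eq:Lambda},
\[
\sum_{m\le m^*-2}\Lambda_m\le\frac{2\sqrt Q\rho}{1-\rho}\,\rho^{-m^*}\le Y .
\]
Hence $\sum_{m\le m^*}\Lambda_m\le5Y$. The total excess loss is at most $\frac52M_T+15M_T(2\Gamma+\frac34)Y$. This is below the claimed bound because $\ln\ln(nM_T)\ge1.2$. \qed

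\subsection{Proof of Theorem~\ref{thm:lower}}
Write $\varepsilon_t=\xi_t+\alpha\in\{0,1\}$. Let $\lambda=(Nu)^{-1/2}\le1$, and let $\psi$ be as in Lemma~\ref{lem:basic}(a). Define $\alpha'<\alpha$ by $\frac{\alpha'}{1-\alpha'}=e^{-\lambda}\frac\alpha{1-\alpha}$. The log-likelihood ratio of $\mathrm{Ber}(\alpha')$ to $\mathrm{Ber}(\alpha)$ at $\varepsilon\in\{0,1\}$ is
\begin{equation}
\label{eq:llr}
-\lambda(\varepsilon-\alpha)-\psi(-\lambda)=\kl(\alpha')+\lambda(\alpha'-\varepsilon).
\end{equation}
The deviation of a group is its largest weighted log-likelihood ratio over all Bernoulli alternatives. So any group with memberships $c_t$ satisfies
\begin{equation}
\label{eq:devlower}
\Dev_{[T]}\ge\lambda\sum_{t\le T}c_t(\alpha'-\varepsilon_t).
\end{equation}

\paragraph{The rule.} Let $V(i,m)$ be the mean of $(m+\Bin(N-i,\alpha')-K+1)_+$. Suppose that before round $t$ the current block has had $i$ rounds, of which $m$ were misses. Set
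\[
c_t=V(i+1,m+1)-V(i+1,m)\in[0,1].
\]
Since $V(i,m)=\alpha'V(i+1,m+1)+(1-\alpha')V(i+1,m)$, we have
\[
V(i,m)-V(i+1,m+\varepsilon_t)=c_t(\alpha'-\varepsilon_t).
\]
Assume that (a) fails. Then every block ends with $V=0$, and telescoping gives
\begin{equation}
\label{eq:hedge}
\sum_{t\le T}c_t(\alpha'-\varepsilon_t)=B\,V(0,0).
\end{equation}

\paragraph{Estimating $V(0,0)$.} Let $h=\lfloor\frac v2\sqrt{N/u}\rfloor$, and let $m$ be an integer in $[K,K+h]$. Pinsker's inequality gives $K-\alpha N\le\sqrt{Nu/2}$. As $h\le\frac18\sqrt{Nu}$, we get $m-\alpha N\le\sqrt{Nu}$.

We claim that $m\le N$ and $N\kl(m/N)\le u+1$. This is clear if $h=0$. If $h\ge1$, then $m/N-\alpha\le\sqrt{u/N}\le v/2$, so $m<N$. On $[\alpha,\alpha+v/2]$ we have $\kl''(p)=1/(p(1-p))\le2/v$. Hence $\kl'\le\frac2v\sqrt{u/N}$ on $[\alpha,m/N]$, and
\[
N\kl(m/N)\le u+h\cdot\frac2v\sqrt{u/N}\le u+1 .
\]

By Lemma~\ref{lem:basic}(a), $\lambda(m-\alpha N)+N\psi(-\lambda)\le1+\frac3{16}$. So \eqref{eq:llr} and Lemma~\ref{lem:basic}(d) give
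\[
\Pr\{\Bin(N,\alpha')=m\}\ge\frac{e^{-u-35/16}}{\sqrt{2N}}.
\]
Summing over $m$ with weights $m-K+1$,
\[
\lambda V(0,0)\ge\lambda\,\frac{(h+1)^2}2\cdot\frac{e^{-u-35/16}}{\sqrt{2N}}\ge\frac{v^2e^{-u}}{8\sqrt2\,e^{35/16}u^{3/2}}\ge\frac{v^2e^{-u}}{110\,u^{3/2}} .
\]
Together with \eqref{eq:devlower} and \eqref{eq:hedge}, this proves (b).

\paragraph{Binary groups.} We may assume $A>1$. Let $J=\lceil\log_2T\rceil$. Choose bits $c_{t,1},\dots,c_{t,J}$ with $|c_t-\sum_j2^{-j}c_{t,j}|\le2^{-J}$, and use them as the memberships. By \eqref{eq:devlower} and \eqref{eq:hedge},
\[
\sum_{j=1}^J2^{-j}\Dev_{[T]}(j)\ge\lambda\big(BV(0,0)-T2^{-J}\big)\ge A-1 .
\]
The weights sum to less than $1$, so some group has deviation at least $A-1$. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}
For the upper bound, apply Theorem~\ref{thm:main}(ii) with $n=\lceil30+L+\ln(1/v)\rceil$. There are no overflows.

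For the lower bound, let $u_0=L-\frac52\ln L-\ln(220/v^2)$. We show that $\mathsf V(k,R)\ge u_0-2$. We may assume $u_0>2$, which implies $L\ge1$ and $u_0\le L$. As $N\to\infty$, $N\kl(\alpha+y/\sqrt N)\to y^2/(2v)$ uniformly for bounded $y$. So for every large $N$ there is an admissible $K$ with $u\in[u_0-1,u_0]$.

Take $B=(k-1)R\ge e^L/2$ blocks and any scores in $[0,1]$. Let each of the first $k-1$ groups be the indicator of its own $R$ blocks. Let group $k$ follow the rule of Theorem~\ref{thm:lower}.

In case (a), the block is a window for one of the first $k-1$ groups, with $N_j(I)=N\ge T_j/R$ and $\Dev_I(j)\ge u$. In case (b), group $k$ has $\Dev_{[T]}(k)\ge L^{5/2}/u^{3/2}\ge u$. \qed

\subsection{Proof of Proposition~\ref{prop:pogo}}
Let $G_t=\sum_{i\le t}\xi_i$. With one group, the closed-form update in \citep{bharti2026} gives
\[
\tau_t=W_{t-1}\,\frac{G_{t-1}+\frac12-\alpha}{vt},
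\]
where $W_t>0$ is an average of the wealths of constant-fraction bettors. Hence
\[
\ln W_t\le t\,\kl(\alpha+G_t/t)\le\frac{G_t^2}{vt}.
\]

For $t\le T$, the round is a miss exactly when $G_{t-1}<\alpha-\frac12$. By induction, $|G_T|\le\frac12$.

Put $h=\frac12\sqrt{vT\ln T}$. If $t>T$ and $|G_{t-1}|\le h$, then $\tau_t\le T^{1/4}(h+1)/(vT)$. For large $T$ this is less than $1$, so the round is a miss. POGO therefore misses in every round after $T$ up to the first $T'$ with $G_{T'}>h$. Each miss adds $1-\alpha$ to $G_t$, so $h-\frac12\le T'-T\le(h+\frac32)/(1-\alpha)$. Both claims follow. \qed

\section{Supporting Lemmas and Inequalities}
\label{app:lemmas}
In this appendix, sums over $t$ run over regular rounds. We write $F_{t,r}$ and $C_{t,r}$ for the values of $F_r$ and $C_r$ after round $t$.

\subsection{Inequalities for Bernoulli variables}
\begin{lemma}
\label{lem:basic}
Let $p\in[0,1]$.
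\begin{enumerate}
\item[(a)] Let $\psi(y)=\ln\E e^{y\xi}$. The map $\chi$ is continuous and strictly increasing, and $1+\chi(y)\xi=e^{y\xi-\psi(y)}$ for both values of $\xi$. If $|y|\le1$, then $\psi(y)\le\frac34vy^2$.
\item[(b)] \emph{\citep[Lemma F.1]{liu2026}} $\kl(p)\ge(p-\alpha)^2/(2v+\frac23|p-\alpha|)$.
\item[(c)] If $\beta^*=(p-\alpha)/v$ and $0<\theta<1$, then $-\E\ln(1+\theta\beta^*\xi)\le\frac\theta{4(1-\theta)}\kl(p)$.
\item[(d)] $\Pr\{\Bin(N,\alpha)=m\}\ge e^{-N\kl(m/N)}/\sqrt{2N}$ for integers $0\le m\le N$ with $N\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The identity follows from $e^{\psi(y)}=e^{-\alpha y}(1+\alpha(e^y-1))$, and monotonicity follows by differentiation. Since $\E|\xi|^i\le v$ for $i\ge2$, we have $\psi(y)\le v(e^{|y|}-1-|y|)\le(e-2)vy^2$ when $|y|\le1$.

(c) For $y\ge-1$,
\[
\theta y-\ln(1+\theta y)\le\frac\theta{4(1-\theta)}\big[(1+y)\ln(1+y)-y\big].
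\]
Indeed, both sides and their first derivatives vanish at $0$. The second derivatives are ordered because $(1+\theta y)^2=(1-\theta+\theta(1+y))^2\ge4\theta(1-\theta)(1+y)$. Now put $y=\beta^*\xi$ and apply $\E$.

(d) This is immediate for $m\in\{0,N\}$. Otherwise use the bound $\binom Nm\ge e^{N\mathrm H(m/N)}/\sqrt{8m(1-m/N)}$ from \citep[Lemma 4.7.1]{ash1965}, where $\mathrm H$ is the binary entropy in nats.
\end{proof}

\subsection{Commissions bound the total stake}
\begin{lemma}
\label{lem:bettor}
A bettor with $\beta\in\calB_r$ always satisfies $\pi(z)x\le2\Psi$, $|\sigma|\le2|\beta|\Psi$ and $\delta\ge\kappa_rv|\sigma|$.
\end{lemma}
\begin{proof}
Write $f=f_\beta$ and $\Sigma=w+\pi(z')x$. We have $x\le2\phi(x)+2$ and $\pi(z')\le\pi(z)\le\Pi(z)$. So $\pi(z)x\le2\Psi$ and $\Sigma\le2\Psi$.

The two values of $g$ differ by $e^{-cf}c|\beta|$, and $y\mapsto\phi(\max\{1,y\})$ is $1$-Lipschitz. Hence
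\begin{equation}
\label{eq:sigma}
|\sigma|\le\Sigma\,e^{-cf}c|\beta|\le2|\beta|\Psi .
\end{equation}

Next, $g>0$ and $\E g=e^{-cf}$. Concavity of the logarithm gives $-\E\ln g\le c\,d_\beta$. Since $\phi\ge0=\phi(1)$,
\[
\E\phi(x')\le\E\phi(xg)\le\phi(x)-x(1-e^{-cf})+c\,d_\beta .
\]
Because $\pi$ is decreasing, $\pi(z')\,c\,d_\beta\le\Pi(z)-\Pi(z')$. The average updated capital is therefore at most $\Psi-\Sigma(1-e^{-cf})$. Using \eqref{eq:sigma} and $f=\kappa_rv|\beta|$,
\[
\delta\ge\Sigma(1-e^{-cf})\ge\Sigma\,cf\,e^{-cf}\ge\kappa_rv|\sigma|. \qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:fund}
For every fund $r$ and round $t$, the factor $1+a_{t,r}\xi$ is positive for both values of $\xi$. In a regular round, $F_{t,r}=F_{t-1,r}(1+a_{t,r}\xi_t)$. If $r\ge1$, then $|a_{t,r}|\le2\rho^r$. For every $T\ge1$,
\begin{equation}
\label{eq:stake}
\kappa_rv\sum_{t\le T}|a_{t,r}|\le(1+\kappa_r)\ln(2F_{T-1,r}).
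\end{equation}
\end{lemma}
\begin{proof}
Commissions stay in the fund, so \eqref{eq:fund} gives the identity for $F_{t,r}$. The updated value is positive for either outcome. This gives positivity of the factor, and hence $v|a_{t,r}|\le1$. The bound $|a_{t,r}|\le2\rho^r$ follows from Lemma~\ref{lem:bettor}.

By the same lemma, in a regular round
\[
C_{t,r}\ge C_{t-1,r}+\kappa_rv|a_{t,r}|F_{t-1,r}\ge C_{t-1,r}\big(1+\kappa_rv|a_{t,r}|\big).
\]
Also $C_{T,r}\le F_{T-1,r}$, because $\delta\le\Psi$ for every bettor. Now use $C_{0,r}=\frac12$ and the inequality $\ln(1+y)\ge y/(1+\kappa_r)$ for $0\le y\le\kappa_r$.
\end{proof}

\subsection{Upper bound on the wealth of a desk}
\begin{lemma}
\label{lem:barrier}
In every round $\Delta_t>0$, so Algorithm~\ref{alg} is well defined. In every regular round,
\begin{equation}
\label{eq:barrier}
\Delta_t-\Theta_t\xi_t\ge\Delta_t\,e^{y_t\xi_t-\psi(y_t)}>0,
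\end{equation}
so $P_{m_t}<2-\frac1{s_t+2}$ after the update. All accounts satisfy $0<A_{m,r}\le P_m<2$ at all times.
\end{lemma}
\begin{proof}
We argue by induction over the rounds of desk $m$. Initially $P_m=1$, and $s_t$ is nondecreasing along these rounds. So it suffices to prove \eqref{eq:barrier} assuming $\Delta_t>0$. By Lemma~\ref{lem:basic}(a), this amounts to
\begin{equation}
\label{eq:cases}
(-\Theta_t/\Delta_t)\,\xi_t\ge\chi(y_t)\,\xi_t .
\end{equation}
The update of $H_t$ ensures $0\le\bar b_t\le M_{t-1}<H_t$.

\emph{Case 1: $\chi(-\gamma_t)\le-\Theta_t/\Delta_t\le\chi(\gamma_t)$.} Then \eqref{eq:cases} is an equality.

\emph{Case 2: $-\Theta_t/\Delta_t<\chi(-\gamma_t)$.} Then $y_t=-\gamma_t$ and $\tau_t\ge H_t>S_t$. So $\xi_t<0$ and \eqref{eq:cases} holds.

\emph{Case 3: $-\Theta_t/\Delta_t>\chi(\gamma_t)$.} Then $y_t=\gamma_t$ and $\tau_t<0\le S_t$. So $\xi_t>0$ and \eqref{eq:cases} holds.

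The accounts are positive by Lemmas~\ref{lem:basic}(a) and~\ref{lem:fund}. Finally, $P_m\ge\sum_rA_{m,r}$ because the initial values sum to at most $1$.
\end{proof}

\subsection{Upper bound on the value of a fund}
\begin{lemma}
\label{lem:bounded}
Let $Q=64n$. For all $T$ and $r$ we have $F_{T,r}\le e^7$. Moreover, the number $\nu_m$ of regular rounds up to $T$ routed to desk $m$ satisfies $v\nu_m\le Q\rho^{-2m-2}$.
\end{lemma}
\begin{proof}
We use induction on $T$, starting from $F_{0,r}=1$. Suppose that $F_{T-1,r}\le e^7$ for all $r$. Then \eqref{eq:stake} gives
\begin{equation}
\label{eq:budget}
v\sum_{t\le T}|a_{t,r}|\le8/\kappa_r=Q\rho^{-r-1}\qquad\text{for all }r.
\end{equation}

\paragraph{Each desk receives few rounds.} Consider a round routed to desk $m$. By \eqref{eq:route}, either $vt<\frac14\rho^{-2m-2}$ or $|a_{t,r}|>2\rho^{m+1}$ for some $r$. In the second case $r\le m$, by Lemma~\ref{lem:fund}. So \eqref{eq:budget} gives
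\begin{equation}
\label{eq:count}
v\nu_m\le\frac14\rho^{-2m-2}+\sum_{r\le m}\frac{Q\rho^{-r-1}}{2\rho^{m+1}}\le Q\rho^{-2m-2}.
\end{equation}

\paragraph{A fund bets little at distant desks.} Fix $r$. Let $\mathcal T_m$ be the set of regular rounds up to $T$ routed to desk $m$, and suppose $\ell=|m-r|\ge2$. For $t\in\mathcal T_m$ we have $|a_{t,r}|\le2\rho^{\max\{m,r\}}\le2\rho^\ell$. This follows from \eqref{eq:route} if $m>r$, and from Lemma~\ref{lem:fund} if $r>m$. We claim that
\begin{equation}
\label{eq:qv}
v\sum_{t\in\mathcal T_m}a_{t,r}^2\le2Q\rho^{\ell-1}.
\end{equation}
If $m=r+\ell$, then by \eqref{eq:budget} the left side is at most $2\rho^m\cdot Q\rho^{-r-1}=2Q\rho^{\ell-1}$. If $r=m+\ell$, then by \eqref{eq:count} it is at most $4\rho^{2r}\cdot Q\rho^{-2m-2}=4Q\rho^{2\ell-2}\le2Q\rho^{\ell-1}$.

\paragraph{Summing over desks.} By Lemma~\ref{lem:fund}, $\ln F_{T,r}=\sum_mZ_m$, where $Z_m=\sum_{t\in\mathcal T_m}\ln(1+a_{t,r}\xi_t)$.

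If $|m-r|\le1$, then $\frac14e^{Z_m}=A_{m,r}<2$ by Lemma~\ref{lem:barrier}. So $Z_m<\ln8$.

If $\ell=|m-r|\ge2$, put $\mu=20^{\ell-1}$. Then $|\mu a_{t,r}|\le1$ on $\mathcal T_m$. By \eqref{eq:account} and Lemmas~\ref{lem:basic}(a) and~\ref{lem:barrier},
\[
\mu\sum_{t\in\mathcal T_m}a_{t,r}\xi_t-\frac34\mu^2v\sum_{t\in\mathcal T_m}a_{t,r}^2\le\ln\frac{A_{m,r}}{\omega_\ell}<(\ell+3)\ln2 .
\]
With $\ln(1+y)\le y$ and \eqref{eq:qv}, this gives
\[
Z_m\le\frac{(\ell+3)\ln2}{20^{\ell-1}}+\frac32Q(20\rho)^{\ell-1}.
\]

There are at most three desks with $|m-r|\le1$, and at most two at each distance $\ell\ge2$. Since $Q\rho=64/n^3\le64/27000$,
\[
\ln F_{T,r}\le3\ln8+2\ln2\sum_{\ell\ge2}\frac{\ell+3}{20^{\ell-1}}+\frac{60Q\rho}{1-20\rho}\le6.24+0.37+0.15<7 .
\]
This completes the induction.
\end{proof}

\end{document}
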